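# Averaging bandwidths or averaging scores in contaminated cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract** Cross-validation can be applied to data with ties once noise has been added. Given $L$ noisy copies of a sample, one may average either the bandwidths or the score functions. We compare the two methods for kernels that jump at the ends of their support, such as the uniform kernel. The density has four derivatives, bandwidths are of order $n^{-1/5}$, and the noise has size $n^{-\gamma}$; for rounded data it is smooth and wider than the grid. For fixed $L$, averaging the bandwidths gives an asymptotic variance smaller by the factor $L^{1/3}$ if $1/30<\gamma<4/15$, and gives no gain if $\gamma>4/15$. For smooth noise with $1/10<\gamma<4/25$, we find the exact leading bias of the bandwidth and deduce that the ranking by mean square error is reversed at an explicit $L$ of order $n^{1/5}$. Averaging fifth powers of the bandwidths removes this bias.

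**Keywords** Cross-validation · Ties · Kernel density estimator · Cube root asymptotics

## 1 Introduction

The quality of a kernel density estimator depends mainly on its bandwidth, and least squares cross-validation is a standard way of choosing it. The method breaks down when the sample has many ties (Silverman 1986; Chiu 1991). Żychaluk and Patil (2008) repaired it by contaminating the data with continuous noise. They generate $L$ contaminated copies and report either the mean of the $L$ bandwidths or the minimiser of the mean score function. For a twice differentiable kernel and fixed $L$, they obtain the same limit law for both. In their simulations with the uniform kernel, however, the mean bandwidth had the smaller conditional variance for almost every sample. Their theory excludes this kernel, and the observation was left unexplained.

We ask which average is better, and whether the answer depends on $L$. For a kernel with jumps, a smooth density and the noise levels specified in Sect. 3, copies of a single sample yield asymptotically independent bandwidths with cube root behaviour. This favours the mean bandwidth. The copies share a bias, however, which averaging the bandwidths cannot reduce. Our main result, proved for smooth noise somewhat wider than the bandwidth, is that the relative bias is asymptotically minus twice the relative variance. It determines, constant included, the number of copies beyond which the scores should be averaged.

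The closest work on bandwidths concerns subsamples. Hall and Robinson (2009) and Barreiro-Ures et al. (2021) study bagged cross-validation with smooth kernels, where the two ways of averaging are regarded as equivalent. The latter authors derive a bias term by Taylor expansion of the score, which is not available for a discontinuous kernel. Brownian local behaviour of a cross-validation score was found by Maillard (2021) for trigonometric series estimators.

For cube root estimators (Kim and Pollard 1990) computed on disjoint subsamples, the gain $L^{1/3}$ was identified by Banerjee et al. (2019) and Shi et al. (2018). Both papers bound the bias from above, and so give a range of $L$ in which averaging helps. To locate the point at which it stops helping, one needs the bias itself.

Several of our tools are borrowed. Shi et al. (2018) bound a mean minimiser by expected minima with a linear drift. We combine this device with Lindeberg replacement for a smoothed minimum (Chatterjee 2006; Chernozhukov et al. 2013) and a martingale coupling in the manner of Eldan et al. (2020). The value of the bias then follows from a scaling identity for the Gaussian version of the score.

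## 2 Definitions

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $K$ be the kernel. Write $R(g)=\int g^2$, $\mu_2=\int x^2K(x)\,dx$ and $K^*=K*K-2K$. The *cross-validation score* of a sample $Y_1,\dots,Y_n$ is
$$M(h)=\frac{R(K)}{nh}+\frac1{n^2h}\sum_{i\ne j}K^*\Big(\frac{Y_i-Y_j}{h}\Big).$$
The *asymptotically optimal bandwidth*, and the *relative mean square error* of a selector $\hat h$, are
$$h_0=\Big(\frac{R(K)}{\mu_2^2R(f'')\,n}\Big)^{1/5},\qquad \mathcal E(\hat h)=E\big(\hat h/h_0-1\big)^2 .$$

### 2.1 Discretisation and contamination

The *recorded sample* $\underline X=(\tilde X_1,\dots,\tilde X_n)$ is of one of two types.

Case (i) The data are exact: $\tilde X_i=X_i$.

Case (ii) The line is divided into cells of width $\delta=Dn^{-\beta}$, and $\tilde X_i$ is the midpoint of the cell containing $X_i$.

The $l$th *contaminated copy* is $Y_i^l=\tilde X_i+\sigma U_i^l$, where $\sigma=n^{-\gamma}$, $\gamma>0$. The $U_i^l$ are i.i.d. with density $f_U$ and are independent of the data.

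### 2.2 Cross-validation with contaminated samples

Let $M_l$ be the score of the $l$th copy and $\hat h_l$ its minimiser. The two averages are
$$\bar h_L=\frac1L\sum_{l=1}^L\hat h_l,\qquad \hat H_L=\arg\min_h\frac1L\sum_{l=1}^LM_l(h).$$
The score and bandwidth of the exact sample are $M_X$ and $\hat h_X$. Under A2 below the scores are lower semicontinuous, and we always take the smallest minimiser.

## 3 Main results

We treat the score functions first and the bandwidths afterwards. All proofs are in the Appendix. The assumptions are:

(A1) $f$ has four continuous derivatives, and $f,f',\dots,f^{(4)}$ are bounded and integrable;

(A2) $K$ is an even probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$; its jump is $J=K(1)$;

(A3) minima are taken over $[b_1n^{-1/5},b_2n^{-1/5}]$, where $0<b_1<n^{1/5}h_0<b_2$;

(A4) $f_U$ is even, bounded and compactly supported; in Case (ii) it is infinitely differentiable and $\beta>\gamma$;

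(A5) $f_U$ is infinitely differentiable and $1/10<\gamma<4/25$.

Let $B$ be a standard two-sided Brownian motion. The almost surely unique minimiser $Z$ of $u^2+B(u)$ has Chernoff's distribution, with mean zero and variance $v\approx0.26356$ (Groeneboom and Wellner 2001). For $J>0$ put
$$r=\Big(\frac{64J^2R(f)h_0}{25R(K)^2}\Big)^{1/3},$$
which is of order $n^{-1/15}$.

### 3.1 Criterion functions

Define
$$N_l(u)=\frac{2nh_0}{5R(K)r^2}\big\{M_l(h_0e^{ru})-M_l(h_0)\big\},$$
and define $N_X$ from $M_X$ in the same way.

**Theorem 1** *Assume A1–A4 and $J>0$, and fix $L$. The following limits hold jointly in distribution, uniformly on compact sets.*

*(a) If $1/30<\gamma<4/15$, then $N_1,\dots,N_L$ converge to independent copies of $u^2+B(u)$.*

*(b) If $\gamma>4/15$, then $N_X,N_1,\dots,N_L$ all converge to the same copy.*

Thus noise much narrower than the bandwidth can already make the copies asymptotically independent.

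### 3.2 Cross-validation bandwidths

**Corollary 1** *In case (a) of Theorem 1, the variables $(\hat h_l/h_0-1)/r$ converge to independent copies of $Z$, and $(\hat H_L/h_0-1)/r$ converges to $L^{-1/3}Z$, in distribution and with all moments. Moreover,*
$$\frac{\operatorname{Var}(\hat H_L\mid\underline X)}{\operatorname{Var}(\bar h_L\mid\underline X)}\to L^{1/3}\quad\text{in probability}.$$
*In case (b), both $\hat H_L$ and $\bar h_L$ equal $\hat h_X+o_P(rh_0)$.*

The limit $Z$ is symmetric, so the bias is of smaller order than $r$. The next theorem identifies it.

**Theorem 2** *Assume A1–A5 and $J>0$. For each real $\alpha$,*
$$\frac{E\{(\hat h_1/h_0)^\alpha\mid\underline X\}-1}{r^2}\to\frac{\alpha(\alpha-5)}2\,v\tag1$$
*in $L^p$ for every finite $p$. In particular, the relative bias of $\hat h_1$ is asymptotic to $-2vr^2$. Under A1–A3 and $J>0$, the same limit holds for $\hat h_X$ with unconditional expectations.*

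**Theorem 3** *Assume A1–A5 and $J>0$. For every sequence $L=L_n\ge1$,*
$$\mathcal E(\bar h_L)=(1+o(1))\Big(\frac{vr^2}{L}+4v^2r^4\Big),\tag2$$
$$\mathcal E(\hat H_L)=(1+o(1))\frac{vr^2}{L^{2/3}}+o(n^{-2/5}).\tag3$$
*Consequently, let $L\ge2$ and*
$$L_*=\frac{25\,R(K)^2}{512\,v^{3/2}J^2R(f)\,h_0}.$$
*For large $n$, $\mathcal E(\bar h_L)<\mathcal E(\hat H_L)$ if $\limsup L/L_*<1$, and $\mathcal E(\bar h_L)>\mathcal E(\hat H_L)$ if $\liminf L/L_*>1$.*

The limit in (1) vanishes at $\alpha=5$. This gives a bias correction in which nothing has to be estimated.

**Corollary 2** *Under the assumptions of Theorem 3, the power mean $\check h_L=(L^{-1}\sum_l\hat h_l^5)^{1/5}$ satisfies*
$$\mathcal E(\check h_L)=(1+o(1))\,vr^2/L+o(r^4).$$
*Hence, if $L$ is of exact order $n^{1/5}$, its error is of smaller order than those of both $\bar h_L$ and $\hat H_L$.*

For a continuous kernel the initial advantage of $\bar h_L$ is absent. Put $\dot K(x)=(xK^*(x))'$ and $r_0^2=2R(f)R(\dot K)h_0/\{25R(K)^2\}$.

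**Proposition 1** *Assume A1–A4 and $J=0$.*

*(a) If $L$ is fixed and $\gamma>1/20$, then $\hat H_L-\bar h_L=o_P(r_0h_0)$.*

*(b) If A5 holds and $K\in C^3(\mathbb R)$, then for every sequence $L$,*
$$\mathcal E(\bar h_L)=(1+o(1))\big(r_0^2/L+\tfrac94r_0^4\big),\qquad \mathcal E(\hat H_L)=(1+o(1))\,r_0^2/L+o(r_0^4).$$

The bias in (b) is the counterpart of the one in Barreiro-Ures et al. (2021). Our last result concerns a fixed sample. It allows the uniform noise that Żychaluk and Patil add to rounded data.

**Proposition 2** *Assume A2 with $J>0$, and let $f_U$ be bounded and compactly supported. Fix $n$, $\sigma$, the recorded sample and a compact interval of positive bandwidths. Suppose that $\mu(h)=EM_1(h)$ has a unique minimiser $h_*$, which is interior, and that $\mu''(h_*)$ exists and is positive. Let $q_*$ be the sum over $i<j$ of the densities of $|Y_i^1-Y_j^1|$ at $h_*$, and suppose $q_*>0$. Then $\operatorname{Var}(\bar h_L)=\operatorname{Var}(\hat h_1)/L$, whereas, as $L\to\infty$,*
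$$\operatorname{Var}(\hat H_L)\sim v\Big(\frac{8J\sqrt{q_*}}{n^2h_*\mu''(h_*)}\Big)^{4/3}L^{-2/3}.$$

*Remark 1* The noise in A5 is wider than the bandwidth, and wider than that of Żychaluk and Patil. It is meant for selecting $h$, not for the final estimate. We do not determine the crossover for narrower noise, or for the Epanechnikov kernel, to which only part (a) of Proposition 1 applies.

*Remark 2* Under the assumptions of Theorem 3, contamination improves on the exact data. The relative error of $\hat h_X$ is of order $n^{-1/15}$, while that of $\bar h_L$ reaches $n^{-2/15}$. This is also better than the rate $n^{-1/10}$ for smooth kernels (Hall and Marron 1987). As $L\to\infty$, the mean score becomes a smoothed cross-validation criterion of the type studied by Hall et al. (1992).

## 4 Examples

### 4.1 Size of the constants

Table 1 evaluates the formulae for the uniform kernel and the two smooth densities used by Żychaluk and Patil. These are calculations, not simulations. Since $r$ decreases very slowly, they indicate only the order of magnitude of the crossover in finite samples.

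**Table 1** Constants for the uniform kernel

| Density | $n^{1/5}h_0$ | $n^{1/15}r$ | $n^{-1/5}L_*$ | $L_*$ at $n=10^5$ |
|---|---|---|---|---|
| $N(0,1)$ | 1.84 | 1.10 | 0.69 | 7 |
| $0.3N(0,0.2^2)+0.7N(0,3^2)$ | 0.60 | 0.70 | 2.64 | 26 |

### 4.2 Comparison with the earlier simulations

Żychaluk and Patil (2008, Sect. 4.2) held a small sample fixed and compared conditional variances as functions of $L$. For the uniform kernel, Proposition 2 shows that their finding must hold for large $L$ whenever the sample meets its non-degeneracy conditions. Theorem 3 shows that a comparison of variances alone can favour the method with the larger mean square error.

## Appendix

### Notation

Constants $C$ may depend on a moment order $p$, but not on $n$ or $L$. We write $|k|_p$ and $\langle k,k'\rangle$ for Lebesgue norms and the inner product, and $\|\cdot\|_p$ for the norm of a random variable. An event is *negligible* if its probability is $O(n^{-c})$ for every $c$.

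Put $h=h_0e^t$. By A3, $t$ ranges over a fixed compact interval $\mathcal I$ with $0$ in its interior. Let
$$K_t^*(x)=e^{-t}K^*(e^{-t}x),\qquad k_t=K_t^*-K^*.$$
For a suitable $A$, all $k_t$ with $t\in\mathcal I$ belong to the class $\mathcal K$ of bounded even functions vanishing outside $[-A,A]$. By A2, $K^*=K_0-2J1_{[-1,1]}$, where $K_0$ is Lipschitz and compactly supported. Hence, for $t,t'\in[s,s+u]\subset\mathcal I$,
$$|k_t-k_{t'}|\le\bar k:=C\big(u1_{[-A,A]}+J1\{e^s\le|x|\le e^{s+u}\}\big),\qquad |\bar k|_p^p\le Cu,\tag4$$
and, near zero,
$$\langle k_s,k_t\rangle=8J^2\min(|s|,|t|)1\{st>0\}+O(s^2+t^2).\tag5$$

We decompose the score of one copy $Y_1,\dots,Y_n$ in two settings.

- In the *unconditional setting*, the $Y_i$ have a common density $g_i=g$. The exact sample is included, with $g=f$ and $\sigma=0$.
- In the *conditional setting*, used only under A5, $\underline X$ is fixed. The $Y_i$ are then independent with densities $g_i=\varphi(\cdot-\tilde X_i)$, where $\varphi=\sigma^{-1}f_U(\cdot/\sigma)$.

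In both settings $\bar g=n^{-1}\sum g_i$, and $\pi_{ij}k(y,y')$ denotes $k((y-y')/h_0)$ centred in $y$ under $g_i$ and in $y'$ under $g_j$. Define
$$Q(k)=c_n\sum_{i\ne j}\pi_{ij}k(Y_i,Y_j),\qquad c_n=\{2n^2h_0R(f)\}^{-1/2},$$
$$S(t)=\frac{nh_0}{R(K)}\{M(h_0e^t)-M(h_0)\},\qquad m(t)=e^{-t}+\frac{e^{4t}}4-\frac54,\qquad \varepsilon=\frac{\sqrt{2h_0R(f)}}{R(K)}.$$
Then
$$m(t)\ge t^2/2,\qquad m'(t)=5t+\tfrac{15}2t^2+O(|t|^3),\qquad \varepsilon\sqrt{8J^2r}=\tfrac52r^2.\tag6$$

**Lemma 1** *In both settings $S(t)=m(t)+d(t)+\varepsilon Q(k_t)$, where $d$ is continuously differentiable and $d(0)=0$. Let $\Delta=\sup_{\mathcal I}|d'|$.*

*In the unconditional setting, $|g-f|_\infty\le C\sigma^2$ and $\|\Delta\|_p\le C(\sigma^2+n^{-2/5})$.*

*In the conditional setting, $\|\Delta\|_p=o(n^{-1/5})$, the norm being taken over both sample and noise. Also, the complement of $\Omega_n=\{|\bar g-f|_\infty\le n^{-1/10}\}$ is negligible.*

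*Proof* We first show that
$$|g-f|_1+|g-f|_\infty\le C\sigma^2,\qquad|g^{(4)}|_\infty\le C.\tag7$$
In Case (i), $g=f*\varphi$ and (7) follows from Taylor's formula. In Case (ii), let $f_\delta$ be the centred moving average of $f$ of width $\delta$. Then $g^{(j)}(y)=\delta\sum_kf_\delta(x_k)\varphi^{(j)}(y-x_k)$, summed over the midpoints. This is a Riemann sum for $(f_\delta*\varphi)^{(j)}(y)$.

Expand $f_\delta$ about $y$ to third order. Since $\delta/\sigma$ decreases polynomially and $f_U$ is smooth, Poisson summation shows that the polynomial terms of the sum and of the integral differ by $O(n^{-c})\sum_{a\le3}|f_\delta^{(a)}(y)|$ for every $c$. The remainders contribute at most $C\sigma^{3-j}\int_{|x-y|\le C\sigma}|f_\delta^{(4)}|$. This is $O(\sigma^{4-j})$ in both $L^1$ and $L^\infty$, and (7) follows.

Hoeffding's decomposition gives
$$S(t)=e^{-t}-1+\varepsilon Q(k_t)+\frac{nh_0}{R(K)}\int k_t(x)\hat q(h_0x)\,dx,$$
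$$\hat q(z)=n^{-2}\sum_{i\ne j}\Big\{2g_j(Y_i-z)-\int g_i(y)g_j(y-z)\,dy\Big\}.$$
Let $\kappa(x)=\int(y-|x|)_+K(y)\,dy$ and $\omega=\kappa*\kappa$. As a distribution, $\kappa''$ is $K$ minus the unit mass at zero. Therefore $\int\omega=\mu_2^2/4$ and
$$\int K^*(x)\hat q(hx)\,dx+\hat q(0)=h^4\int\omega(x)\hat q^{(4)}(hx)\,dx .$$
This proves the decomposition, with
$$d(t)=\frac1{\mu_2^2R(f'')}\int\{e^{3t}\omega(e^{-t}x)-\omega(x)\}\{\hat q^{(4)}(h_0x)-R(f'')\}\,dx.$$
As $\omega$ is $C^1$ with compact support, $\|\Delta\|_p\le C\sup_{|z|\le Ch_0}\|\hat q^{(4)}(z)-R(f'')\|_p$.

By (7) and integration by parts, the overall mean of $\hat q^{(4)}(z)$ is
$$(1-n^{-1})\int g(y)g^{(4)}(y-z)\,dy=R(f'')+O(\sigma^2+z^2+n^{-1}).$$
In the unconditional setting, $\hat q^{(4)}(z)$ is an average of bounded i.i.d. variables, so it fluctuates by $O(n^{-1/2})$ in $L^p$. In the conditional setting it is a $U$-statistic in the pairs $(\tilde X_i,U_i)$. Its kernel is $O(\sigma^{-5})$, and its first projections are bounded by (7). By inequality (11) below, it fluctuates by $O(n^{-1/2}+n^{-1}\sigma^{-5})$. Under A5 all these errors are $o(n^{-1/5})$.

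Finally, $|\bar g-g|_\infty$ is at most $C/\sigma$ times the Kolmogorov distance between the empirical and true laws of the $\tilde X_i$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the claim about $\Omega_n$. □

From now on, the sample in the conditional setting belongs to $\Omega_n$, and conditional bounds are uniform over such samples. In both settings $\bar g\le C$ and $h_0\max_i|g_i|_\infty\le Cn^{-1/25}$.

**Lemma 2** *In either setting, for $k,k'\in\mathcal K$,*
$$|EQ(k)Q(k')-\langle k,k'\rangle|\le C\big\{(|\bar g-f|_\infty+h_0)|k|_2+n^{-1/25}|k|_1\big\}|k'|_2.\tag8$$
*Let $\tilde Q$ be $L^{-1/2}$ times the sum of $L$ independent copies of $Q$, and let $\eta=1/(Ln^2h_0)$. For $p\ge2$,*
$$E|\tilde Q(k)|^p\le C\big(|k|_2^p+\eta^{p/2-1}|k|_p^p\big).\tag9$$
*The oscillation of $t\mapsto\tilde Q(k_t)$ on any interval of length $u\ge\eta$ has $L^p$ norm at most $C\sqrt u$.*

*Proof* By orthogonality,
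$$EQ(k)Q(k')=2c_n^2\sum_{i\ne j}E\big[\pi_{ij}k(Y_i,Y_j)\,k'((Y_i-Y_j)/h_0)\big].$$
Centring changes $k$ by at most $Cn^{-1/25}|k|_1$. For $|z|\le Ah_0$,
$$n^{-2}\sum_{i\ne j}\int g_i(y)g_j(y-z)\,dy=R(f)+O(|\bar g-f|_\infty+h_0).$$
These facts give (8).

Jensen's inequality and $\bar g\le C$ imply, for $p\ge1$,
$$\sup_y\sum_{j\ne i}E|\pi_{ij}k(y,Y_j)|^p\le Cnh_0|k|_p^p.\tag{10}$$
For doubly centred symmetric terms $w_{ij}=w_{ij}(Y_i,Y_j)$ and $p\ge2$, Rosenthal's inequality for $U$-statistics (Giné et al. 2000, Sect. 2) states that
$$E\Big|\sum_{i\ne j}w_{ij}\Big|^p\le C\Big\{\Big(\sum_{i\ne j}Ew_{ij}^2\Big)^{p/2}+\sum_iE\Big(\sum_{j\ne i}E(w_{ij}^2\mid Y_i)\Big)^{p/2}+\sum_{i\ne j}E|w_{ij}|^p\Big\}.\tag{11}$$
With (10), this gives (9) for $L=1$. The ordinary Rosenthal inequality extends it to all $L$.

By (4) and (9), an increment over a distance $u\ge\eta$ has norm at most $C\sqrt u$. If $|k|\le\bar k$, bounding the centring terms separately gives $|\tilde Q(k)|\le\tilde Q(\bar k)+C\eta^{-1/2}|\bar k|_1$. So the oscillation on an interval of length at most $2\eta$ has norm at most $C\sqrt\eta$. Now bisect an interval of length $u$ until the pieces have length in $[\eta,2\eta)$. Level $j$ contributes at most $C2^{j/p}(2^{-j}u)^{1/2}$. This is summable for $p>2$, and the bound for $p=2$ follows. □

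**Lemma 3** *Let $\hat t$ minimise $m+d+W$ on an interval containing $0$, where $d(0)=W(0)=0$ and $|d'|\le\Delta$. If $\|\sup_{|t|\le u}|W(t)|\|_p\le C\rho^{3/2}u^{1/2}$ for all $u\ge\rho$, then $\|\hat t\|_p\le C(\rho+\|\Delta\|_p)$.*

*Proof* By (6), either $|\hat t|\le4\Delta$ or $\hat t^2/4\le|W(\hat t)|$. The second event, intersected with $\{u<|\hat t|\le2u\}$, has probability at most $C(\rho/u)^{3p/2}$. Multiply by $(2u)^p$ and sum over $u=2^j\rho$. □

### Proof of Theorem 1

Use the unconditional setting, with a subscript $l$ for the copy, and let $W_l(u)=(8J^2r)^{-1/2}Q_l(k_{ru})$. Since $\gamma>1/30$, we have $\|\Delta\|_p=o(r)$. By (6), $N_l(u)=u^2+W_l(u)+o_P(1)$ locally uniformly. The oscillation bound in Lemma 2, with $p>2$, makes each $W_l$ asymptotically equicontinuous. By (5) and (8), its covariance tends to that of $B$.

Let $k,k'$ be of the form $r^{-1/2}k_{ru}$, so that their $L^1$ norms are $O(r^{1/2})$. In case (a), integrating first over the noise $U_1^2$ gives
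$$|EQ_1(k)Q_2(k')|\le\frac C{h_0}E\big|\pi_{12}k(Y_1^1,Y_2^1)\,k'((Y_1^2-Y_2^2)/h_0)\big|\le\frac{Ch_0}\sigma|k|_1|k'|_1\le\frac{Crh_0}\sigma\to0 .$$
In case (b), $Y_1^l-Y_2^l$ is within $C\sigma$ of $X_1-X_2$. The supremum and total variation of $k$ are $O(r^{-1/2})$, and double centring is an orthogonal projection. Hence
$$E\{Q_l(k)-Q_X(k)\}^2\le C\int\sup_{|y|\le C\sigma/h_0}|k(x+y)-k(x)|^2dx\le\frac{C\sigma}{rh_0}\to0 .$$
Both limits use the fact that $rh_0$ is of order $n^{-4/15}$.

It remains to prove joint normality. A linear combination of values of the $W_l$ has the form $c_n\sum_{i\ne j}w(\xi_i,\xi_j)$, where $\xi_i=(X_i,U_i^1,\dots,U_i^L)$ and $w$ is symmetric and degenerate. Put $w_2(x,y)=Ew(\xi_1,x)w(\xi_1,y)$. By Hall (1984, Theorem 1), the standardised sum is asymptotically normal if
$$(Ew_2^2+n^{-1}Ew^4)/(Ew^2)^2\to0.$$
We may assume that the limiting variance is positive, so that $Ew^2$ is of exact order $h_0$. By (10) and Schur's test, the operator with kernel $w$ has norm $O(h_0)$, whence $Ew_2^2=O(h_0^3)$. Also $Ew^4=O(h_0/r)$. The condition follows. □

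### Proof of Corollary 1

By Lemmas 1–3, the minimisers of the $N_l$, of their mean and of $N_X$ are bounded in every $L^p$. Tight minimisers converge in law when the processes converge locally uniformly in law to a continuous limit with a unique minimiser (van der Vaart and Wellner 1996, Theorem 3.2.2). Applied jointly, this proves case (b). In case (a), the mean of the $N_l$ tends to $u^2+L^{-1/2}B(u)$, whose minimiser has the law of $L^{-1/3}Z$. This gives the limit laws and moments.

Let $V$ be either normalised average, and let $V'$ be the same statistic computed from $L$ further copies. By Theorem 1 with $2L$ copies,
$$E\{E(V^j\mid\underline X)^2\}=E(V^jV'^j)\to(\lim EV^j)^2 .$$
So $E(V^j\mid\underline X)\to\lim EV^j$ in $L^2$, and hence in every $L^p$. Taking $j=1,2$ gives the ratio of the conditional variances. □

### Proof of Theorem 2

Let $\hat t=\log(\hat h_1/h_0)$. We have just shown that $E(\hat t^2\mid\underline X)/r^2\to v$ in $L^p$ and that $\|\hat t\|_p=O(r)$. Expanding $e^{\alpha\hat t}$, it suffices to prove
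$$E(\hat t\mid\underline X)=-\tfrac52vr^2+o(r^2)\quad\text{in }L^p.\tag{12}$$
We work in the conditional setting and use Lemmas 4–7, which are proved below. For the exact sample, the same argument runs in the unconditional setting, where $\bar g=f$.

Put
$$\theta=10^{-3},\qquad w=rn^\theta,\qquad a=r^2n^{-\theta},\qquad\zeta=r^2n^{-11/150+2\theta}.$$
Let $\mathcal G$ consist of $n$ equally spaced points from $-w$ to $w$. Write $V=O_*(y)$ if $\|V\|_p=O(n^cy)$ for all $p$ and all $c>0$. A bound of this kind that holds uniformly for $n$ variables also holds for their maximum. It implies that $\{|V|>n^cy\}$ is negligible for each $c>0$.

We approximate $Q$ in two stages. Let $\mathbb W_i$ be independent Gaussian white noises with control measures $g_i(y)\,dy$, and set
$$F(k)=c_n\sum_{i\ne j}\iint\pi_{ij}k\,d\mathbb W_i\,d\mathbb W_j .$$
Let $G$ be the centred Gaussian process on $L^2(\mathbb R)$ with covariance $\langle k,k'\rangle$. For $|b|\le2a$, define
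$$\Lambda(b)=\min_{|t|\le w}\{m(t)+bt+\varepsilon Q(k_t)\},\qquad \Lambda_F(b)=\min_{t\in\mathcal G}\{m(t)+bt+\varepsilon F(k_t)\}.$$
Let $\tau_b$ minimise over $\mathbb R$ the continuous version of $\Sigma_b(t)=m(t)+bt+\varepsilon G(k_t)$.

Outside an event that is negligible under the joint law of sample and noise, $\Delta<a$ and $|\hat t|\le w$. Then $d(t)+at$ is strictly increasing, so $\hat t\le t_1$ for any $t_1$ attaining $\Lambda(-a)$. Since $\Lambda(-2a)\le\Lambda(-a)-at_1$,
$$\hat t\le\{\Lambda(-a)-\Lambda(-2a)\}/a.\tag{13}$$
Both sides of (13) are always bounded. The exceptional event and the complement of $\Omega_n$ therefore contribute $o(r^2)$ to (12) in every $L^p$.

By Lemma 2, restricting the minimum in $\Lambda$ to $\mathcal G$ changes it by $O_*(n^{-1/2})$. Lemma 4 then gives
$$|E\Lambda(b)-E\Lambda_F(b)|\le Cr^2n^{\theta-1/6}=o(ar^2).$$
If $t_2$ attains $\Lambda_F(-2a)$, then $\Lambda_F(-a)-\Lambda_F(-2a)\le at_2$. So the right side of (13) has mean at most $Et_2+o(r^2)$.

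Couple $F$ and $G$ as in Lemma 5, so that $\varepsilon\max_{\mathcal G}|F(k_t)-G(k_t)|=O_*(\zeta n^{-\theta})$. The oscillation of $\Sigma_b$ between grid points is $O_*(n^{-1/2})$, and $\{|\tau_b|>w\}$ is negligible by Lemma 7. Hence, outside a negligible event, $t_2$ and $\tau_{-2a}$ are both points of $[-w,w]$ at which $\Sigma_{-2a}$ is within $\zeta$ of its minimum. Lemma 6 yields
$$E|t_2-\tau_{-2a}|\le C\big(n^{-1}+\zeta w^{1/2}\varepsilon^{-1}\log n\big)\le Cr^2n^{3\theta-1/150}=o(r^2).$$
By Lemma 7, $E\tau_{-2a}=-\frac52vr^2+o(r^2)$. This proves the upper bound in (12). The lower bound follows in the same way from $\hat t\ge\{\Lambda(2a)-\Lambda(a)\}/a$. □

**Lemma 4** *Uniformly in non-random $(z_t)$,*
$$E\min_{\mathcal G}\{z_t+Q(k_t)\}-E\min_{\mathcal G}\{z_t+F(k_t)\}=O_*(w^{1/2}n^{-1/6}).$$

*Proof* The function $\Phi(x)=-\lambda^{-1}\log\sum_te^{-\lambda(z_t+x_t)}$ is within $\lambda^{-1}\log n$ of the minimum. Its third derivative in a direction $V$ is at most $8\lambda^2\max_t|V_t|^3$ in modulus.

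Consider $c_n\sum_{i\ne j}\iint\pi_{ij}k_t\,d\nu_i\,d\nu_j$, and change the $\nu_i$ one at a time from the unit mass at $Y_i$ to $\mathbb W_i$. The part that depends on $\nu_i$ is $V_t=\int a_t\,d\nu_i$, where
$$a_t(y)=2c_n\sum_{j\ne i}\int\pi_{ij}k_t(y,y')\,d\nu_j(y').$$
We have $\int a_tg_i=0$. Given the other $\nu_j$, the vector $V$ therefore has mean zero and the same covariance under both choices of $\nu_i$.

For fixed $y$, $a_t(y)$ is a sum of independent centred terms, each Gaussian or bounded by $Cc_n\le C(w/n)^{1/2}$. By (4) and (10), its variance is at most $Cw/n$. Hence $\|a_t(y)\|_p\le C(w/n)^{1/2}$ uniformly in $y$. The same bound holds for $V_t$ under either choice, by Jensen's inequality in the Gaussian case.

Taylor's formula now bounds the total error by $C\lambda^{-1}\log n+O_*(\lambda^2w^{3/2}n^{-1/2})$. Take $\lambda=w^{-1/2}n^{1/6}$. □

**Lemma 5** *There is a coupling of $F$ and $G$ such that, uniformly in $t\in\mathcal G$,*
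$$\|F(k_t)-G(k_t)\|_p\le C\big(n^{-1/10}w^{1/2}+n^{-1/25}w\big).$$

*Proof* Let $\mathcal V\subset\mathcal K$ be the span of $\{k_t:t\in\mathcal G\}$, with a basis $(e_b)$ orthonormal in $L^2(\mathbb R)$. On $\mathcal H=\bigoplus_iL^2(g_i)$, let $T_k$ be the self-adjoint operator with kernel $c_n\pi_{ij}k\,1\{i\ne j\}$. By (10), $\|T_k\|_{HS}\le C|k|_2$. We claim that
$$\sum_b\|T_{e_b}\phi\|_{\mathcal H}^2\le Ch_0\|\phi\|_{\mathcal H}^2.\tag{14}$$
Centring composes the operator on both sides with an orthogonal projection, so we may omit it. Put $\Psi=n\bar g\sum_j\phi_j^2g_j$. Then $(\sum_{j\ne i}\phi_jg_j)^2\le\Psi$ and $\int\Psi\le Cn\|\phi\|_{\mathcal H}^2$. By Bessel's inequality, the left side of (14) is at most
$$c_n^2h_0^2\sum_i\int g_i(y)\int_{-A}^A\Psi(y-h_0x)\,dx\,dy\le Cc_n^2h_0^2n^2\|\phi\|_{\mathcal H}^2,$$
which proves the claim.

With a cylindrical Brownian motion $\mathbb W(s)$ on $\mathcal H$, we can write $F(k)=2\int_0^1\langle T_k\mathbb W(s),d\mathbb W(s)\rangle_{\mathcal H}$. Define nonnegative operators $\Gamma_s$ on $\mathcal V$ by
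$$\langle\Gamma_sk,k'\rangle=4\langle T_k\mathbb W(s),T_{k'}\mathbb W(s)\rangle_{\mathcal H}.$$
Then $\Gamma_s$ has the law of $s\Gamma_1$, and $E\langle\Gamma_1k,k'\rangle=2EQ(k)Q(k')$. The variance formula for Gaussian quadratic forms and (14) give
$$E|(\Gamma_1-E\Gamma_1)k|_2^2\le32\sum_b\|T_{e_b}T_k\|_{HS}^2\le Ch_0|k|_2^2 .$$
All $L^p$ norms are equivalent on the second Wiener chaos. By Minkowski's inequality and (8), therefore,
$$\big\||(\Gamma_1-2)k|_2\big\|_p\le C\big(n^{-1/10}|k|_2+n^{-1/25}|k|_1\big).\tag{15}$$

The martingale above has bracket $\int\Gamma_s\,ds$. By Lévy's characterisation, an extension of the probability space carries a standard Brownian motion $\mathbf B$ in $\mathcal V$ with $F(k)=\int_0^1\langle\Gamma_s^{1/2}k,d\mathbf B_s\rangle$. Set $G(k)=\int_0^1\sqrt{2s}\,\langle k,d\mathbf B_s\rangle$, and extend $G$ independently to the orthogonal complement of $\mathcal V$. By the spectral theorem,
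$$|(\Gamma_s^{1/2}-\sqrt{2s})k|_2\le(2s)^{-1/2}|(\Gamma_s-2s)k|_2 .$$
The Burkholder–Davis–Gundy inequality thus bounds $\|F(k)-G(k)\|_p$ by a constant times the right side of (15). Finally, $|k_t|_2^2+|k_t|_1\le Cw$. □

**Lemma 6** *Let $\ell$ be the diameter of $\{t\in[-w,w]:\Sigma_b(t)\le\min_{[-w,w]}\Sigma_b+\zeta\}$. Then*
$$E\ell\le C\big(n^{-1}+\zeta w^{1/2}\varepsilon^{-1}\log n\big).$$

*Proof* Fix $x\in(0,2w]$. Let $\chi(t)$ be $\sin(t/x)$ or $\cos(t/x)$, set to zero beyond its first zeros outside $[-w,w]$. Put $\psi(y)=\chi'(\log y)/y$ for $y>0$, and $\psi(y)=0$ otherwise. Then $|\psi|_2\le Cw^{1/2}/x$. Integrating the term containing $K_0$ by parts gives
$$\langle K_t^*,\psi\rangle=-2J\chi(t)+O(w),\qquad|t|\le w.$$
So $\phi(t)=\langle k_t,\psi\rangle$ is bounded on $[-w,w]$. If $x\le|s-t|\le2x$, then $|e^{is/x}-e^{it/x}|\ge2\sin\frac12$. For large $n$, one of the two choices of $\chi$ therefore gives $|\phi(s)-\phi(t)|\ge J$.

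Put $\lambda=4\zeta/J$, and let $t_\pm$ minimise $\Sigma_b\pm\lambda\phi$ on $[-w,w]$. Comparing values shows that $\phi(t_+)\le\phi(t_-)$. It also shows that every $s$ in the set of the lemma satisfies
$$\phi(t_+)-J/4\le\phi(s)\le\phi(t_-)+J/4 .$$
Thus $x\le\ell\le2x$ forces $\phi(t_-)-\phi(t_+)\ge J/2$ for one choice of $\chi$.

The processes $\Sigma_b\pm\lambda\phi$ arise by shifting $G$ by $\pm\lambda\varepsilon^{-1}\langle\cdot,\psi\rangle$. Their laws are within $C\lambda|\psi|_2/\varepsilon$ in total variation, so $E\{\phi(t_-)-\phi(t_+)\}\le C\lambda|\psi|_2/\varepsilon$. Markov's inequality gives
$$P(x\le\ell\le2x)\le C\zeta w^{1/2}/(\varepsilon x).$$
Multiply by $2x$ and sum over dyadic $x$ between $1/n$ and $2w$. □

**Lemma 7** *Uniformly in $|b|\le2a$, $\|\tau_b\|_p\le Cr$ and $E\tau_b=-\frac52vr^2+o(r^2)$.*

*Proof* A change of variables gives
$$\langle K_{t+s}^*,K_{t'+s}^*\rangle=e^{-s}\langle K_t^*,K_{t'}^*\rangle,\tag{16}$$
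so $e^{t/2}G(K_t^*)$ is stationary. For $|t|\ge1$ and large $n$, we have $m(t)+bt\ge e^{|t|}/C$. Hence the minimum is attained, and
$$P(j\le|\tau_b|\le j+1)\le C(\varepsilon e^{-j/2})^p\qquad(j\ge1)$$
for all $p$. Together with Lemma 3 on $[-1,1]$, this gives $\|\tau_b\|_p\le Cr$. The Cauchy–Schwarz inequality on the same shells shows that $\varepsilon G(k_{\tau_b})/r^2$ is bounded in $L^2$. By (5), (6) and the convergence of minimisers,
$$E\tau_b^2=vr^2+o(r^2),\qquad \varepsilon EG(k_{\tau_b})=\tfrac52r^2EB(Z)+o(r^2).\tag{17}$$

By (16), the quantity $E\min_t\{m(t-s)+b(t-s)+\varepsilon e^{s/2}G(K_t^*)\}$ does not depend on $s$. Substituting $t=\tau_b$ gives an upper bound that is exact at $s=0$. This bound is differentiable in $s$ by the tail estimate above, so its derivative vanishes at zero. Since $EG(K^*)=0$, we obtain the identity
$$Em'(\tau_b)+b=\tfrac12\varepsilon EG(k_{\tau_b}).\tag{18}$$
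Similarly, $E\min_u\{\lambda^2u^2+\lambda^{1/2}B(u)\}$ does not depend on $\lambda>0$. Substituting $u=Z$ and differentiating at $\lambda=1$ gives $EB(Z)=-4v$, a relation known from Groeneboom (2011). Now (6), (17) and (18) yield
$$5E\tau_b+\tfrac{15}2vr^2=-5vr^2+o(r^2).\qquad\square$$

### Proof of Theorem 3 and Corollary 2

Given $\underline X$, the $\hat h_l$ are i.i.d. Therefore
$$\mathcal E(\bar h_L)=L^{-1}E\operatorname{Var}(\hat h_1/h_0\mid\underline X)+E\{E(\hat h_1/h_0\mid\underline X)-1\}^2,$$
and (2) follows from Corollary 1 and Theorem 2.

For (3), use the conditional setting and put $\rho=rL^{-1/3}$. The normalised mean score is $m+\bar d+\varepsilon L^{-1/2}\tilde Q(k_t)$, where $\|\sup|\bar d'|\|_p=o(n^{-1/5})$. Lemmas 2 and 3 give
$$\|\log(\hat H_L/h_0)\|_p\le C\rho+o(n^{-1/5}).\tag{19}$$
By passing to subsequences, it suffices to treat three cases.

If $L$ is constant, Corollary 1 applies. If $L/n^{2/5}\to\infty$, then $\rho=o(n^{-1/5})$ and (19) proves (3).

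Suppose finally that $L\to\infty$ and $L=O(n^{2/5})$. Then $\sup|\bar d'|=o(\rho)$ in $L^p$. The process $(8J^2\rho)^{-1/2}\tilde Q(k_{\rho u})$ converges to $B$: its covariances converge by (5) and (8), the summands have bounded fourth moments by (9), so that Lyapunov's theorem applies, and Lemma 2 gives equicontinuity. Since $\varepsilon L^{-1/2}(8J^2\rho)^{1/2}=\frac52\rho^2$, we obtain $\rho^{-1}\log(\hat H_L/h_0)\to Z$ in law. The moments converge by (19), and (3) follows.

Note that $L_*=(4vr^2)^{-3/2}$. For $L=O(n^{2/5})$, (2) and (3) give
$$\mathcal E(\bar h_L)/\mathcal E(\hat H_L)=(1+o(1))\{L^{-1/3}+(L/L_*)^{2/3}\}.$$
For larger $L$ the ratio tends to infinity. This proves the last assertion of the theorem.

For Corollary 2, let $V=L^{-1}\sum_l(\hat h_l/h_0)^5-1$. Theorem 2 with $\alpha=5$ gives $EV^2=(25+o(1))vr^2/L+o(r^4)$. Rosenthal's inequality, applied conditionally, gives $\|V\|_4\le C(rL^{-1/2}+r^2)$. It remains to note that $\check h_L/h_0-1=V/5+O(V^2)$ by A3. □

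### Proof of Proposition 1

(a) Use the unconditional setting, where now $\|\Delta\|_p=o(\varepsilon)$. As $J=0$, (4) and (9) give $\|Q(k_t)-Q(k_s)\|_p\le C|t-s|$. Chaining gives $\|\sup_{|t|\le u}|Q(k_t)|\|_p\le Cu$, and the argument of Lemma 3 shows that all the minimisers are $O_P(\varepsilon)$. Also $|k_t+t\dot K|_2=o(|t|)$. Hence, locally uniformly,
$$\varepsilon^{-2}S_l(\varepsilon u)=\tfrac52u^2-uQ_l(\dot K)+o_P(1).$$
Both averages therefore equal $h_0\{1+\varepsilon(5L)^{-1}\sum_lQ_l(\dot K)+o_P(\varepsilon)\}$, and $r_0=\varepsilon|\dot K|_2/5$.

(b) Use the conditional setting, with $\varepsilon_L=\varepsilon L^{-1/2}$ and $W(t)=\tilde Q(k_t)$. By (9), $\sup_t\|W^{(j)}(t)\|_p\le C$ for $j\le3$. Thus $\sup|W'|$, $\sup|W''|$ and the $\frac12$-Hölder constant of $W''$ are bounded in $L^p$. The minimiser $\hat t$ of the mean score is $O(\varepsilon_L)+o(\varepsilon^2)$ in $L^p$, and it is interior outside a negligible event. The first-order condition gives
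$$5\hat t=-\varepsilon_LW'(0)-\tfrac{15}2\hat t^2-\varepsilon_L\hat t\,W''(0)+o(\varepsilon^2)\quad\text{in }L^p.\tag{20}$$
With (8), this proves the formula for $\hat H_L$.

Now take $L=1$. Since $|\partial_tk_t|_2^2=e^{-t}R(\dot K)$, (8) shows that $E\{W'(0)W''(0)\mid\underline X\}\to-R(\dot K)/2$. Substituting $\hat t=-\varepsilon W'(0)/5+O(\varepsilon^2)$ in the right side of (20) gives $E(\hat t\mid\underline X)=-2r_0^2+o(r_0^2)$ in $L^p$. Likewise $E(\hat t^2\mid\underline X)=r_0^2+o(r_0^2)$. So the conditional relative bias of $\hat h_1$ is $-\frac32r_0^2+o(r_0^2)$, and we conclude as for (2). □

### Proof of Proposition 2

Constants may now depend on the fixed sample. The oscillation of $M_1$ on an interval of length $u$ is at most $C(u+\nu)$, where $\nu$ counts the pairs $i<j$ with $|Y_i^1-Y_j^1|$ in that interval. The count is bounded, and $E\nu\le Cu$. The differences for two distinct pairs have a bounded joint density, so $E\nu(\nu-1)\le Cu^2$.

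Rosenthal's inequality and the chaining argument of Lemma 2, with $\eta=1/L$, show that the oscillation of $L^{-1/2}\sum_l(M_l-\mu)$ on an interval of length $u\ge1/L$ has $L^p$ norm at most $C\sqrt u$.

Each pair makes $M_1$ jump by $-4J/(n^2h)$, and the densities of the pair distances are continuous. By Lyapunov's theorem and the oscillation bound,
$$L^{-1/3}\sum_{l=1}^L\{M_l(h_*+uL^{-1/3})-M_l(h_*)\}\to\tfrac12\mu''(h_*)u^2+\frac{4J\sqrt{q_*}}{n^2h_*}B(u)$$
locally uniformly in law. Since $\mu(h)-\mu(h_*)\ge(h-h_*)^2/C$, the argument of Lemma 3 bounds all moments of $L^{1/3}(\hat H_L-h_*)$. Convergence of minimisers and Brownian scaling give the variance of $\hat H_L$. The formula for $\bar h_L$ follows from independence. □

## References

Banerjee, M., Durot, C., Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics 47*, 720–757.

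Barreiro-Ures, D., Cao, R., Francisco-Fernández, M., Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. *Biometrika 108*, 981–988.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability 34*, 2061–2076.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics 41*, 2786–2819.

Chiu, S. T. (1991). The effect of discretization error on bandwidth selection for kernel density estimation. *Biometrika 78*, 436–441.

Eldan, R., Mikulincer, D., Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability 48*, 2494–2524.

Giné, E., Latała, R., Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Boston: Birkhäuser.

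Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability 16*.

Groeneboom, P., Wellner, J. A. (2001). Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics 10*, 388–400.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis 14*, 1–16.

Hall, P., Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probability Theory and Related Fields 74*, 567–581.

Hall, P., Marron, J. S., Park, B. U. (1992). Smoothed cross-validation. *Probability Theory and Related Fields 92*, 1–20.

Hall, P., Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika 96*, 175–186.

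Kim, J., Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics 18*, 191–219.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Shi, C., Lu, W., Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association 113*, 1698–1709.

Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis*. London: Chapman and Hall.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Żychaluk, K., Patil, P. N. (2008). A cross-validation method for data with ties in kernel density estimation. *Annals of the Institute of Statistical Mathematics 60*, 21–44.
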